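\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the Gaussian approximation theorem\\ for structured spinners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{structured spinners} of Bojarski et al.\ are fast substitutes for Gaussian matrices, such as $\sqrt n\,HD_3HD_2HD_1$. The main theorem about them says that, on a fixed low-dimensional subspace, a spinner and a Gaussian matrix give every convex event the same probability up to $\delta^3(n)n^{-2/5}$, where typically $\delta(n)=\log n$. Its proof rests on Bentkus's multivariate Berry--Esseen theorem and the Hanson--Wright inequality. We give a short, self-contained proof. It rotates the structured output into a Gaussian vector and shows, by Bayes' rule for a single sign, that the distribution hardly moves. The argument yields the full statement, with a better success probability and an explicit range of dimensions.
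\end{abstract}

\section{Introduction}

Many randomized learning algorithms multiply their input by a Gaussian matrix and then apply a nonlinear map. Bojarski et al.~\cite{spinners} proposed to replace that matrix by a structured spinner, which is cheaper to store and to apply. Their main result, Theorem~1 of~\cite{spinners}, justifies the replacement. Their guarantees for kernel approximation and for the cross-polytope hashing of~\cite{andoni} are derived from it.

Once the first two blocks of a spinner are fixed, its output is $Vr$, where $V$ is a matrix with short columns and almost orthonormal rows, and $r$ is a vector of random signs or Gaussians. The difficulty is to show that $Vr$ is nearly Gaussian on all convex sets, at a rate as good as $n^{-2/5}$. In~\cite{spinners} this step is delegated to Bentkus's theorem.

We prove it directly. Let $Z$ be an independent standard Gaussian vector, and consider the path
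\[
X_t=\cos t\;Vr+\sin t\;Z,\qquad 0\le t\le \pi/2 .
\]
Given $X_t$ and all the signs but one, the mean of the remaining sign is a hyperbolic tangent. When $\tanh y$ is replaced by $y$, the two terms of the mean velocity $\E[\dot X_t\mid X_t]$ almost cancel. So little probability can cross the boundary of a convex set.

This paper contributes the following.
\begin{itemize}
\item A complete proof of the theorem from textbook facts: Bayes' rule, Gaussian integration by parts, basic convexity, and the inequalities of Jensen, Minkowski and Markov. The test function is differentiated only once along the path. There is no induction, Stein equation, Fourier analysis or optimal coupling.
\item A proof of the statement as printed. The argument in~\cite{spinners} ends with a Gaussian vector whose covariance is only $\epsilon$-close to the identity, so it needs a further comparison to reach the stated conclusion. Here the covariance error is one term of the velocity, and $\epsilon$ disappears from the theorem.
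\end{itemize}

\section{Related work}

The theorem first appeared in~\cite{triplespin}, where it is stated for the perturbed Gaussian just mentioned. Balancing a vector by a randomized Hadamard transform goes back to Ailon and Chazelle~\cite{ailon}. Ben-Basat et al.~\cite{benbasat} recently obtained Wasserstein bounds for blocks of coordinates of iterated Hadamard transforms. We know of no later proof of the theorem of~\cite{spinners} itself.

Bentkus's theorem~\cite{bentkus} is proved by an inductive smoothing argument and uses Ball's bound on the Gaussian perimeter of convex sets~\cite{ball}. In the original argument it could be replaced by a bound obtained through Stein's method~\cite{gotze,raic,fk-convex,ling}. The result closest to our Theorem~\ref{thm:signs} is due to Zhilova~\cite{zhilova}. For signs, and for a matrix $V$ with columns $a_j$ and $VV^T=I$, she bounds the error on convex sets by $10.9(\sum_j|a_j|^4)^{1/2}$. This is sharper than Theorem~\ref{thm:signs}. Its proof combines an external Wasserstein estimate, a splitting into two blocks, a density comparison and a perimeter bound. The direct conversion of a quadratic Wasserstein bound~\cite{zhai} gives a rate of about $n^{-1/3}$, which is too slow here. We claim no new rate in the central limit theorem. Our gain is a much shorter route to a rate that suffices.

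Several ingredients have precedents. Controlling a law by its velocity along the Ornstein--Uhlenbeck path is due to Otto and Villani~\cite{otto}. Bonis~\cite{bonis} and Fang and Koike~\cite{fk-moderate} developed the method for sums and for high moments, and estimate the velocity by series expansions. Laha and Austern~\cite{laha} move a threshold along this path in dimension one, as we do with the distance to a convex set. The $\tanh$ formula is the usual single-site identity for spin systems; see, for example,~\cite{chatterjee}. Lemmas~\ref{lem:moments} and~\ref{lem:distance} are classical weak forms of the results of Hanson and Wright~\cite{hanson} and of Ball (for the latter see also~\cite{rao}), and each is proved below in a paragraph. What we add is the use of the $\tanh$ formula to bound the velocity in a few lines, and the observation that these weak forms give the whole theorem.

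\section{The family of \textit{Structured Spinners}}
\label{sec:model}

We write $|x|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms, and $D_x$ for the diagonal matrix with diagonal $x$. For a random scalar or vector $Y$, put $\|Y\|_s=(\E|Y|^s)^{1/s}$. A Rademacher vector has independent uniform $\pm1$ entries. The letter $C$ denotes a universal constant that may change from line to line.

\begin{definition}[balanced matrices]
A random $n\times n$ matrix $M$ is \emph{$(\delta,p)$-balanced} if $\PP[\max_l|(Mx)_l|>\delta/\sqrt n]\le p$ for each unit vector $x$. Here $\delta=\delta(n)$ and $p=p(n)$.
\end{definition}

A structured spinner $G_{struct}=M_3M_2M_1$ acts by
\begin{equation}\label{eq:spinner}
(G_{struct}\,x)_i=\ip{r}{W^iD_\rho M_1x},\qquad i=1,\dots,n.
\end{equation}
The block $M_2$ stacks the matrices $W^iD_\rho$, and $M_3$ takes inner products with $r$. The random objects $M_1$, $\rho$ and $r$ are independent and satisfy the following conditions.

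\begin{framed}
\noindent\textbf{Condition 1:} $M_1$ is a $(\delta,p)$-balanced orthogonal $n\times n$ matrix.

\noindent\textbf{Condition 2:} $\rho_1,\dots,\rho_n$ are i.i.d.\ and centered, the matrices $W^i\in\R^{N\times n}$ are deterministic, and each $W^iD_\rho$ is an isometry. For $i\ne i'$ and every $l$, the $l$th columns of $W^i$ and $W^{i'}$ are orthogonal.

\noindent\textbf{Condition 3:} $r\in\R^N$ is Rademacher or standard Gaussian.
\end{framed}

\begin{remark}
We follow the precise form of the definition in the supplement of~\cite{spinners}, where $W^iD_\rho$ is the composition $\phi_iB_2$ of two isometries. That is the form used in its proofs and verified for its examples. The main text of~\cite{spinners} calls $M_2M_1$ an isometry. This must be read block by block, since otherwise $\E|G_{struct}x|^2$ would be $|x|^2$ instead of $n|x|^2$. The remaining hypotheses of~\cite{spinners} are the balancedness of $M_2M_1$, a bound $K$ on the sub-Gaussian norm of $\rho_l$, and bounds $\Lambda_F,\Lambda_2$ on the norms of $(W^i)^TW^{i'}$. We do not need to assume them.
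\end{remark}

\begin{remark}\label{rem:signs}
The columns of an isometry are unit vectors. Condition~2 therefore forces $|\rho_l|$ to be a constant, which can be absorbed into the $W^i$. So, with no loss of generality, $\rho$ is Rademacher and $(W^i)^TW^i=I$.
\end{remark}

\section{Theoretical results}

Let $G$ be an $m\times n$ matrix with independent $\mathcal N(0,1)$ entries, and let $G'$ consist of the first $m$ rows of a structured spinner. Fix a basis $x^1,\dots,x^d$ of a subspace $\mathcal L\subseteq\R^n$ and put $k=md$. An algorithm that applies one of these matrices to vectors of $\mathcal L$ computes a function $f$ of
\[
\mathbf q=(Gx^1,\dots,Gx^d)\in\R^k\qquad\text{or}\qquad \mathbf q'=(G'x^1,\dots,G'x^d)\in\R^k .
\]

\subsection{Random setting}

\begin{definition}
A set is \emph{$b$-convex} if it can be partitioned into at most $b$ convex sets.
\end{definition}

\begin{theorem}[structured random setting]\label{thm:main}
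There are universal constants $C_0,n_0$ with the following property. Let $n\ge2$. With probability at least $1-2p(n)d$ over $M_1$ and $M_2$, for all $f$ and $\mathcal S$ such that $f^{-1}(\mathcal S)$ is measurable and $b$-convex,
\[
\bigl|\PP[f(\mathbf q)\in\mathcal S]-\PP_r[f(\mathbf q')\in\mathcal S]\bigr|\le b\beta,
\qquad
\beta=C_0\,\frac{(md)^{3/2}\,\delta^3(n)\log^2n}{\sqrt n}.
\]
If $n\ge\max\{n_0,(md)^{16}\}$, then $\beta\le\eta:=\delta^3(n)/n^{2/5}$.
\end{theorem}

\begin{remark}
Theorem~1 of~\cite{spinners} asserts the bound $b\eta$, for $n$ large enough and $\epsilon=o_{md}(1)$, with probability at least
\[
1-2p(n)d-2\binom{md}{2}\exp\Bigl(-\Omega\Bigl(\min\Bigl\{\frac{\epsilon^2n^2}{K^4\Lambda_F^2\delta^4(n)},\frac{\epsilon n}{K^2\Lambda_2\delta^2(n)}\Bigr\}\Bigr)\Bigr).
\]
This is at most $1-2p(n)d$, so Theorem~\ref{thm:main} implies that assertion for every $\epsilon$. Both of our bounds are monotone in $d$, so $d$ may also be just an upper bound on $\dim\mathcal L$. The estimate inside the original proof has order $(md)^{7/4}\delta^3(n)/\sqrt n$. It has no extra logarithm, and it is below $\eta$ for $md$ up to order $n^{2/35}$. Our range $md\le n^{1/16}$ is larger.
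\end{remark}

\begin{remark}
As in~\cite{spinners}, the vector $\mathbf q'$ comes from one block of $m$ rows. For $J$ independent blocks, replace one block at a time. Sections of convex sets are convex, so the theorem holds with the error and the failure probability multiplied by $J$.
\end{remark}

\subsection{The role of the three blocks}
\label{sec:blocks}

A change of basis in $\mathcal L$ applies the same invertible linear map to $\mathbf q$ and $\mathbf q'$, and such a map preserves $b$-convexity. We therefore take the basis to be orthonormal. Then $\mathbf q$ is standard Gaussian in $\R^k$. Put $z^\alpha=M_1x^\alpha$. By~\eqref{eq:spinner},
\begin{equation}\label{eq:V}
\mathbf q'=Vr,\quad\text{where $V\in\R^{k\times N}$ has rows }W^iD_\rho z^\alpha\quad(i\le m,\ \alpha\le d).
\end{equation}
For any matrix $V$ with columns $a_1,\dots,a_N$, define
\[
\omega(V)=\Bigl(\|VV^T-I\|_F^2+\sum_{j=1}^N|a_j|^4\Bigr)^{1/2}.
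\]
The block $M_1$ balances the vectors $z^\alpha$. The block $M_2$ then makes $\omega(V)$ small.

\begin{lemma}\label{lem:flat}
Fix orthonormal vectors $z^1,\dots,z^d$ whose entries are at most $\delta/\sqrt n$ in absolute value. For every $s\ge2$, the matrix in~\eqref{eq:V}, as a function of $\rho$, satisfies $\|\omega(V)\|_s\le Csk\delta/\sqrt n$.
\end{lemma}

When $\omega(V)$ is small, the block $M_3$ produces an almost Gaussian vector.

\begin{theorem}\label{thm:signs}
Let $V\in\R^{k\times N}$ be deterministic, with $\omega(V)\le w\le e^{-2}$. Let $r$ be Rademacher or standard Gaussian, and let $Z$ be standard Gaussian in $\R^k$. For every convex set $A\subseteq\R^k$,
\[
|\PP[Vr\in A]-\PP[Z\in A]|\le C\sqrt k\;w\log^2(1/w).
\]
\end{theorem}

All proofs are in the Supplementary Material below.

\appendix
\section{Supplementary Material}

\subsection{Two elementary tools}

For $s\ge2$, the triangle inequality in $L^{s/2}$ shows that every random vector $Y=(Y_j)$ satisfies
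\begin{equation}\label{eq:mink}
\|Y\|_s^2\le\sum_j\|Y_j\|_s^2 .
\end{equation}

\begin{lemma}\label{lem:moments}
Let $\xi$ be Rademacher or standard Gaussian, and let $s\ge2$. For all matrices $Q$ and $B$ of matching sizes,
\[
\|\xi^TQ\xi-\tr Q\|_s\le Cs\|Q\|_F,
\qquad
\|B\xi\|_s^2\le\bigl\||B\xi|^2\bigr\|_s\le Cs\|B\|_F^2 .
\]
\end{lemma}

\begin{proof}
We may assume that $Q$ is symmetric and $\|Q\|_F=1/4$. Let $\mu_l$ be its eigenvalues and put $Y=\xi^TQ\xi-\tr Q$. For Gaussian $\xi$,
\[
\E e^{\pm Y}=\prod_le^{\mp\mu_l}(1\mp2\mu_l)^{-1/2}\le e^{2\sum_l\mu_l^2}\le2,
\]
and the first bound follows from $|Y|^s\le s^s(e^Y+e^{-Y})$. For Rademacher $\xi$, deleting the diagonal of $Q$ does not change $Y$. Delete it, and realize $\xi$ as the signs of a standard Gaussian vector $\gamma$. Then $Y=\frac\pi2\E[\gamma^TQ\gamma\mid\xi]$, and Jensen's inequality reduces the claim to the Gaussian case. For the second bound take $Q=B^TB$, which has $\|Q\|_F\le\tr Q=\|B\|_F^2$.
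\end{proof}

\begin{lemma}\label{lem:distance}
Let $A$ be a nonempty proper convex subset of $\R^k$, and let $Z$ be standard Gaussian. There is a convex $1$-Lipschitz function $g$ such that $g\le0$ on $A$, $g\ge0$ off $A$, and
\[
\PP[|g(Z)|\le\tau]\le2\tau\sqrt k\qquad\text{for all }\tau>0 .
\]
\end{lemma}

\begin{proof}
We take the signed distance. That is, $g(x)$ is the maximum of $\ip\theta x-c$ over all pairs $(\theta,c)$ with $|\theta|=1$ and $\ip\theta\cdot\le c$ on $A$. These pairs form a nonempty closed set on which $c$ is bounded below, so the maximum exists. The function $g$ is convex, $1$-Lipschitz and nonpositive on $A$. It is nonnegative off $A$ by the separation theorem. Wherever $g$ is differentiable, its gradient is a maximizing $\theta$. Hence $|\nabla g|=1$ almost everywhere.

Let $g_\varepsilon$ be a mollification of $g$, which is again convex and $1$-Lipschitz. Let $\chi:\R\to[0,1]$ be smooth and nondecreasing, with bounded derivative. Evaluate all functions at $Z$. Since $\Delta g_\varepsilon\ge0$, Gaussian integration by parts gives
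\[
\E\bigl[\chi'(g_\varepsilon)|\nabla g_\varepsilon|^2\bigr]
\le\E\operatorname{div}\bigl(\chi(g_\varepsilon)\nabla g_\varepsilon\bigr)
=\E\bigl[\chi(g_\varepsilon)\ip Z{\nabla g_\varepsilon}\bigr]\le\E|Z|\le\sqrt k .
\]
As $\varepsilon\to0$, we have $\nabla g_\varepsilon\to\nabla g$ almost everywhere, and so $\E\chi'(g(Z))\le\sqrt k$. For any $L>2\tau$ we can choose $\chi$ with $\chi'\ge1/L$ on $[-\tau,\tau]$. The claim follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:flat}}

\begin{proof}
We use Remark~\ref{rem:signs}. The entry of $VV^T$ indexed by $(i,\alpha)$ and $(i',\alpha')$ is $\rho^TQ\rho$, where
\[
Q=D_{z^\alpha}(W^i)^TW^{i'}D_{z^{\alpha'}} .
\]
The diagonal entries of $(W^i)^TW^{i'}$ all equal $\mathbf 1_{i=i'}$. Thus $\tr Q=\mathbf 1_{i=i'}\ip{z^\alpha}{z^{\alpha'}}$ is the corresponding entry of $I$. Also $\|Q\|_F\le\|D_{z^\alpha}\|_{op}\|D_{z^{\alpha'}}\|_F\le\delta/\sqrt n$.

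The $j$th column of $V$ is $a_j=B_j\rho$, where $B_j$ has entry $W^i_{jl}z^\alpha_l$ in row $(i,\alpha)$ and column $l$. The rows of $W^i$ have norm at most $1$, so $\|B_j\|_F^2\le k\delta^2/n$. Its columns have norm $1$, so $\sum_j\|B_j\|_F^2=k$.

Now $\omega(V)$ is the length of the vector that lists the $k^2$ entries of $VV^T-I$ and the numbers $|a_j|^2$. By~\eqref{eq:mink} and Lemma~\ref{lem:moments},
\[
\|\omega(V)\|_s^2\le Cs^2\Bigl(\frac{k^2\delta^2}{n}+\sum_j\|B_j\|_F^4\Bigr)\le 2Cs^2\,\frac{k^2\delta^2}{n}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:signs}}

We first show that the mean velocity of the path from $Vr$ to $Z$ is small. We then move the boundary of $A$ slightly faster than that, so that almost no probability overtakes it.

\begin{proof}
It suffices to treat Rademacher $r$. Indeed, replacing each column $a_j$ by $M$ copies of $a_j/\sqrt M$ does not increase $\omega$. As $M\to\infty$, the resulting sign sums converge in law to the nondegenerate Gaussian $\mathcal N(0,VV^T)$, which gives no mass to the boundary of $A$.

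We may also assume that $\emptyset\ne A\ne\R^k$ and $\sqrt k\le1/w$, since otherwise the claim is trivial. Note that $\|V\|_{op}^2\le1+w\le2$. Take $Z$ independent of $r$, and put
\[
s=\log(1/w)\ge2,\qquad X_t=\cos t\;Vr+\sin t\;Z,\qquad v_t=\E[\dot X_t\mid X_t],
\]
where $\dot X_t=\cos t\;Z-\sin t\;Vr$.

\medskip\noindent\emph{Step 1: the velocity.}
Fix $0<t<\pi/2$ and let $\lambda=\cot t$. Knowing $X_t$ and $(r_l)_{l\ne j}$ is the same as knowing $Y=\lambda r_ja_j+Z$ and $(r_l)_{l\ne j}$. Given $Y$, the odds of $r_j=1$ against $r_j=-1$ are $e^{2\lambda\ip{a_j}Y}$. Hence
\begin{equation}\label{eq:bayes}
\E[r_j\mid X_t,(r_l)_{l\ne j}]
=\tanh\bigl(\lambda\ip{a_j}Z+\lambda^2r_j|a_j|^2\bigr)
=:\lambda\ip{a_j}Z+R_j .
\end{equation}
Since $\tanh$ is $1$-Lipschitz and $|\tanh y-y|\le y^2$,
\[
|R_j|\le\lambda^2\bigl(|a_j|^2+\ip{a_j}Z^2\bigr).
\]
Lemma~\ref{lem:moments} gives $\|R_j\|_s\le Cs\lambda^2|a_j|^2$. By~\eqref{eq:mink}, the vector $R=(R_j)$ has $\|R\|_s\le Cs\lambda^2w$.

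Conditioning~\eqref{eq:bayes} on $X_t$ alone gives $\E[r\mid X_t]=\E[\lambda V^TZ+R\mid X_t]$. Because $\lambda\sin t=\cos t$, this yields the key identity
\[
v_t=\E\bigl[\cos t\,(I-VV^T)Z-\sin t\;VR\bigm|X_t\bigr].
\]
By Jensen's inequality and Lemma~\ref{lem:moments}, $\|v_t\|_s\le Csw(1+\lambda^2\sin t)\le Csw/t$. The definition of $v_t$ also gives $\|v_t\|_s\le\|Z\|_s+\|Vr\|_s\le Cs\sqrt k\le Cs/w$. So, for a universal constant $C_1$,
\begin{equation}\label{eq:speed}
e\,\|v_t\|_s\le u(t):=C_1s\min\{1/w,\;w/t\}.
\end{equation}

\medskip\noindent\emph{Step 2: the moving boundary.}
Put $h(t)=\int_0^tu$ and
\[
\tau=h(\pi/2)=C_1sw\Bigl(1+\log\frac{\pi}{2w^2}\Bigr)\le3C_1s^2w .
\]
Let $\psi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\tau,\infty)$, with $0\le\psi'\le2/\tau$. Take $g$ from Lemma~\ref{lem:distance}, fix a sign $\sigma\in\{-1,1\}$, and define the continuous function
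\[
F(t)=\E\,\psi\bigl(\sigma g(X_t)-h(t)\bigr),\qquad0\le t\le\pi/2 .
\]
For $0<t<\pi/2$ the vector $X_t$ has a density, so $g$ is almost surely differentiable at $X_t$. The difference quotients are dominated by a multiple of $1+|Vr|+|Z|$. We may therefore differentiate under the expectation and then condition on $X_t$:
\[
F'(t)=\E\Bigl[\psi'\bigl(\sigma g(X_t)-h(t)\bigr)\bigl(\sigma\ip{\nabla g(X_t)}{v_t}-u(t)\bigr)\Bigr]
\le\frac2\tau\,\E\bigl(|v_t|-u(t)\bigr)_+
\le\frac2\tau\,u(t)\,e^{-s}.
\]
The last step uses~\eqref{eq:speed} and the inequality $(y-u)_+\le u\,(y/u)^s$ for $y\ge0$. Since $e^{-s}=w$, integration gives $F(\pi/2)\le F(0)+2w$. Consequently
\[
\PP[\sigma g(Z)\ge2\tau]\le\PP[\sigma g(Vr)>0]+2w .
\]
By Lemma~\ref{lem:distance},
\[
\PP[\sigma g(Z)\ge0]\le\PP[\sigma g(Vr)>0]+\kappa,\qquad \kappa=2w+4\tau\sqrt k\le C\sqrt k\,ws^2 .
\]
For $\sigma=1$ this implies $\PP[Z\notin A]\le\PP[Vr\notin A]+\kappa$. For $\sigma=-1$ it implies $\PP[Z\in A]\le\PP[Vr\in A]+\kappa$. Together these prove the theorem.
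\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

It remains to combine Lemma~\ref{lem:flat} with Theorem~\ref{thm:signs}. No term involving $\epsilon$ is needed, because $p$ is always large enough to cover the failure probability of the second block as well.

\begin{proof}
We may assume $p<1$ and $\beta<1$. Every unit vector has an entry of size at least $n^{-1/2}$, so $p<1$ forces $\delta\ge1$. If $C_0$ is large, $\beta<1$ forces $\delta^2\le n/2$.

We claim that $p\ge e^{-6\delta^2}$. Apply balancedness to an independent, uniformly random unit vector $x$. Then $M_1x$ has the law of $\gamma/|\gamma|$, where $\gamma$ is standard Gaussian in $\R^n$. Hence $p\ge\PP[\gamma_1^2/|\gamma|^2>\delta^2/n]$. Since $\delta^2\le n/2$, this event occurs whenever $|\gamma_1|>2\delta$ and $\sum_{l\ge2}\gamma_l^2\le2n$. These two conditions are independent, and the second has probability at least $1/2$ by Markov's inequality. Thus
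\[
p\ge\PP[2\delta<\gamma_1<3\delta]\ge(2\pi)^{-1/2}e^{-9\delta^2/2}\ge e^{-6\delta^2}.
\]

Take the basis to be orthonormal, as in Section~\ref{sec:blocks}. With probability at least $1-dp$, the vectors $z^\alpha=M_1x^\alpha$ satisfy the hypothesis of Lemma~\ref{lem:flat}. Fix such an $M_1$ and apply the lemma with $s=6\delta^2$. By Markov's inequality, except with probability $e^{-s}\le p$ over $\rho$,
\[
\omega(V)\le w:=C_2\,k\delta^3/\sqrt n,
\]
where $C_2\ge1$ is universal. The total failure probability is at most $(d+1)p\le2pd$.

We have $w\ge n^{-1/2}$. If $C_0$ is large, $\beta<1$ also gives $w\le e^{-2}$. On the good event, Theorem~\ref{thm:signs} and~\eqref{eq:V} show that every convex set $A$ satisfies
\[
|\PP[\mathbf q\in A]-\PP_r[\mathbf q'\in A]|\le C\sqrt k\,w\log^2n\le\beta .
\]
Summing over the at most $b$ convex pieces of $f^{-1}(\mathcal S)$ gives the bound $b\beta$.

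Finally, if $k\le n^{1/16}$, then $\beta/\eta\le C_0\,n^{3/32-1/10}\log^2n$. This is at most $1$ for all $n$ beyond a universal $n_0$.
\end{proof}

\end{document}
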